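# Relative Loss Bounds for Transfer Functions without a Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bounds of Kivinen and Warmuth for on-line regression with $k$ outputs require the transfer function to be the gradient of a convex potential. For inputs in the unit ball, weight matrices of Frobenius norm at most $U$, and a Lipschitz transfer function, they give $p$ times the best matching loss plus $O(U^2/(p-1))$, for any $1<p\le2$ and regardless of $k$. We show that this fails without the potential, even if both the loss and the algorithm are redesigned. Fix $0<\delta<1$. For $0<\varepsilon<1$ and large $\varepsilon^2k$, we construct a smooth transfer function whose Jacobian is everywhere within $\varepsilon$ of the identity. For every Bregman loss that dominates the square loss, every algorithm, every $1<p\le1+(1-\delta)\varepsilon^2$ and all large $U$, the worst-case additive term is then at least of order $\varepsilon^2kU^2/(p-1)$. For the square loss, this term is attainable up to logarithms of the number of trials, and the additive update avoids all dependence on $k$ once $p>1/(1-\varepsilon^2)$. Thus the best dimension-free leading coefficient over all these losses is $1+\varepsilon^2+O(\varepsilon^4)$ as $\varepsilon\to0$.

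**Keywords:** on-line prediction, relative loss bounds, matching loss, lower bounds, algebraic geometry codes

## 1. Introduction

A generalized linear model with $k$ outputs maps an input $x\in\mathbf R^n$ to $\phi(\Omega x)$, where $\Omega$ is a $k\times n$ weight matrix and $\phi:\mathbf R^k\to\mathbf R^k$ is a known *transfer function*. In the on-line problem, an algorithm $A$ works through a trial sequence $S=((x_1,y_1),\dots,(x_\ell,y_\ell))$. At trial $t$ it sees $x_t$, predicts $\hat y_t\in\mathbf R^k$, and is then shown $y_t\in\mathbf R^k$. For a loss function $L$ we compare

$$\mathrm{Loss}(A,S)=\sum_tL(y_t,\hat y_t)\qquad\text{with}\qquad\mathrm{Loss}(\Omega,S)=\sum_tL(y_t,\phi(\Omega x_t)).$$

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|x_t\|\le1$, and $n$ is unrestricted. We are interested in bounds

$$\mathrm{Loss}(A,S)\le p\,\mathrm{Loss}(\Omega,S)+qU^2\qquad\text{for all }S\text{ and all }\|\Omega\|_F\le U.\tag{1}$$

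With one output, every continuous increasing $\phi$ has a *matching loss*, which makes $\mathrm{Loss}(\Omega,S)$ convex in the weights (Auer, Herbster, & Warmuth, 1995). Kivinen and Warmuth (2001) extended this to $k$ outputs under the assumption that $\phi$ is the gradient of a convex potential. For Lipschitz $\phi$, their general additive algorithm achieves (1) for every $1<p\le2$ with $q=O(1/(p-1))$. The number of outputs does not appear.

In one dimension a potential always exists. In higher dimensions it requires an exactly symmetric Jacobian, a property that an arbitrarily small perturbation can destroy. This leaves open whether the potential is needed for the result, or only for one way of building a loss. A monotone transfer function without a potential might have some other suitable loss, perhaps a nonconvex one handled by an inefficient algorithm.

We answer this question for transfer functions that are as benign as possible in other respects. For $0<\varepsilon<1$, let $\Phi(k,\varepsilon)$ be the set of $C^\infty$ maps $\phi:\mathbf R^k\to\mathbf R^k$ for which $\phi(a)-a$ is $\varepsilon$-Lipschitz. These maps are invertible and strongly monotone. After seeing $\phi$, the learner may choose any Bregman loss, scaled so that it dominates the square loss, and any algorithm.

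If $\phi$ has a potential, the learner obtains $q\le8/(p-1)$ for all $1<p\le2$. Our main result (Theorem 4) gives, for each $\delta$ and all large $\varepsilon^2k$, a single $\phi\in\Phi(k,\varepsilon)$ for which every such choice has

$$q\ge c\,\frac{\varepsilon^2k}{p-1}\qquad\text{for }1<p\le1+(1-\delta)\varepsilon^2\text{ and large }U.$$

Here $c>0$ depends only on $\delta$. Likewise, if $K$ bounds the loss of the comparison matrix, the term $U\sqrt K$ of the tuned bound must grow by a factor of order $\varepsilon\sqrt k$. Two upper bounds obtained by standard methods (Theorem 5) show that both the size of $q$ and, for small $\varepsilon$, the range of $p$ are nearly optimal.

Monotone transfer functions without a potential were studied by Juditsky and Nemirovski (2019). They showed that the additive update still recovers the weights when the examples are independent and the model is correct. Our result limits how far this extends to arbitrary data. Reid, Williamson, and Sun (2012) characterized when a proper multiclass loss composed with a link is convex, but a failure of convexity does not by itself exclude a loss bound. For one output, Gollakota, Gopalan, Klivans, and Stavropoulos (2023) showed that minimizing the matching loss approximates the best square loss within a factor that is $(1+\varepsilon)/(1-\varepsilon)$ in our notation.

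The closest lower bounds are those of Magen and Shamir (2023), who showed that Lipschitz functions of $\Omega x$ can shatter large sets despite a bound on $\|\Omega\|_F$. Schliserman and Koren (2024) proved a related lower bound for empirical risk minimization. We borrow from Magen and Shamir the idea that an activation can encode both the index of an example and an entire label sequence. In these works the loss is part of the hard instance. Here the learner chooses the loss after seeing the nonlinearity and can use it to cancel the nonlinearity, as the matching loss does. We know of no earlier lower bound for this order of choices.

Section 2 defines the losses and shows that averaging over a lattice makes a loss of moderate curvature almost quadratic. Section 3 constructs a transfer function that survives this averaging. Section 4 states and proves the loss bounds. The error-correcting code used in the construction is built in Appendix A.

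## 2. Admissible loss functions

Let $F:\mathbf R^k\to\mathbf R$ be convex, and let $g(z)$ be a subgradient of $F$ at each $z$. The associated Bregman loss is

$$L(y,z)=F(y)-F(z)-g(z)\cdot(y-z).$$

We call $L$ *admissible* if $L(y,z)\ge\frac12\|y-z\|^2$ for all $y,z$. No smoothness or upper bound is assumed. Up to scaling, this is the requirement of Kivinen and Warmuth (2001) that the constant in their Eq. (29) be finite.

Two identities follow from the definition. The first is

$$L(y,z')=L(y,z)+L(z,z')-(g(z')-g(z))\cdot(y-z).\tag{2}$$

In particular, $L(z,z')+L(z',z)=(g(z')-g(z))\cdot(z'-z)$. The second holds for any random $y$ with finite support:

$$\mathrm EL(y,z)=\mathrm EL(y,\mathrm Ey)+L(\mathrm Ey,z).\tag{3}$$

Thus the best prediction is the mean. Under regularity assumptions, this property characterizes Bregman losses (Banerjee, Guo, & Wang, 2005), so they are the natural class for regression. Some restriction of this kind is necessary. The loss $\|\phi^{-1}(y)-\phi^{-1}(z)\|^2$ reduces the problem to linear regression, but it does not estimate the mean of $y$.

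*Example 1.* Suppose that $\phi\in\Phi(k,\varepsilon)$ has a potential. Its matching loss $L_\phi$ is the Bregman loss of the convex conjugate of that potential, and $(1+\varepsilon)L_\phi$ is admissible. For this loss, Lemma 5 of Kivinen and Warmuth (2001) gives (1) with $q=8/(p-1)$ for $1<p\le2$. Their Theorem 3 gives, for a learning rate tuned to $U$ and $K$,

$$\mathrm{Loss}(A,S)\le\mathrm{Loss}(\Omega,S)+q_1U\sqrt K+q_2U^2\quad\text{if }\|\Omega\|_F\le U,\ \mathrm{Loss}(\Omega,S)\le K,\tag{4}$$

with $q_1=3$ and $q_2=8$.

*Example 2.* A linear $\phi$ with a nonsymmetric matrix has no potential, yet the square loss is convex in $\Omega$. Lack of a potential is therefore not harmful in every case, and a hard transfer function has to be constructed.

To treat all admissible losses together, we average over translations. Let $k\ge2$, $M\ge k^3$ and $N=\lceil M^6\rceil$. Write $\Gamma=(2\mathbf Z)^{k-1}\times\{0\}$, and let $\xi$ be uniform on $\{0,2,\dots,2N-2\}^{k-1}\times\{0\}$. Define

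$$\bar F(z)=\mathrm EF(z+\xi),\qquad\bar g(z)=\mathrm Eg(z+\xi),\qquad\bar L(y,z)=\mathrm EL(y+\xi,z+\xi).$$

Then $\bar L$ is the admissible loss given by $\bar F$ and $\bar g$. Call a point $z$ *near* if $\|z\|_1\le M$. We write $e_j$ for the $j$th unit vector.

**Proposition 1.** *Let $L$ be admissible, and assume that*

$$F(z+w)+F(z-w)-2F(z)\le M^3\quad\text{whenever }\|z\|\le M^7\text{ and }\|w\|=4M.\tag{5}$$

*Then there are vectors $H_1,\dots,H_{k-1}\in\mathbf R^k$, with diagonal entries $H_{jj}\ge1$, such that the following hold for all near $z,z'$.*

*(i) If $z'-z\in\Gamma$, then $\|\bar g(z')-\bar g(z)-\sum_{j<k}(z'_j-z_j)H_j\|\le2/M^2$.*

*(ii) For $j<k$, we have $|\bar g_j(z')-\bar g_j(z)-H_j\cdot(z'-z)|\le3H_{jj}$.*

*(iii) If $w\in\Gamma$ and $z+w,\,z'+w$ are near, then $|\bar L(z+w,z'+w)-\bar L(z,z')|\le1/M^2$.*

**Proof:** By convexity, (5) also holds for $\|w\|\le4M$. Its left-hand side equals $L(z+w,z)+L(z-w,z)$. Hence

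$$L(v+w,v)\le M^3\qquad(\|v\|\le M^7,\ \|w\|\le4M).\tag{6}$$

For a unit vector $e$, identity (2) gives $(g(v+w)-g(v))\cdot e\le L(v+w+e,v)$. Therefore

$$\|g(v+w)-g(v)\|\le M^3\qquad(\|v\|\le M^7,\ \|w\|\le3M).\tag{7}$$

Every point within distance $3M$ of $[0,2N]^{k-1}\times\{0\}$ has norm at most $M^7$, so these bounds apply wherever we use them.

Set $H_j=\frac12(\bar g(2e_j)-\bar g(0))$. Then $4H_{jj}=\bar L(2e_j,0)+\bar L(0,2e_j)\ge4$. Let $\xi'$ be $\xi$ with its $j$th coordinate replaced by zero. The average over that coordinate telescopes:

$$\bar g(z+2e_j)-\bar g(z)=\frac1N\,\mathrm E\bigl[g(z+\xi'+2Ne_j)-g(z+\xi')\bigr].$$

Subtracting the same identity at $z=0$ and using (7), we obtain

$$\|\bar g(z+2e_j)-\bar g(z)-2H_j\|\le2/M^3\qquad(\|z\|\le2M).\tag{8}$$

For (i), join $z$ to $z'$ by a shortest path with steps $\pm2e_j$. The path has at most $M$ steps and stays within norm $2M$. Now sum (8) along it.

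For (ii), let $G(z)=\frac12(\bar F(z+2e_j)-\bar F(z))$. Convexity and (8) give

$$\bar g_j(z)\le G(z)\le\bar g_j(z+2e_j)\le\bar g_j(z)+2H_{jj}+2/M^3,$$

and the same holds at $z'$. The increment of a convex function along a segment is the integral of any choice of subgradients. So (8) also gives $|G(z')-G(z)-H_j\cdot(z'-z)|\le2/M^2$. The total error is at most $2H_{jj}+4/M^2\le3H_{jj}$.

For (iii), the laws of $\xi$ and $\xi+w$ have total variation distance at most $\|w\|_1/(2N)\le M/N$. By (6), the quantity being averaged lies in $[0,M^3]$. □

## 3. The transfer function

We first describe the design informally. The function $h=\phi-\mathrm{id}$ reads a message from one group of coordinates and writes one symbol of that message into another group. The last coordinate selects the symbol. A single displacement of the weights can then fit the noise in a number of examples proportional to $k$.

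A loss could defend against this in three ways. It could cancel $h$ locally, which we prevent by making the relevant values of $h$ periodic, so that Proposition 1 applies. It could charge more for the coordinates that are read than for those that are written, which we prevent by using all cyclic shifts of the coordinates. Finally, it could charge more for moving from a starting point to a message than for moving back. We prevent this by letting the messages generate a group, every element of which serves as a starting point.

The last step means that $h$ must be Lipschitz on all sums of messages, with almost no loss in the constant. This is the purpose of the following code. We write $[J]=\{1,\dots,J\}$ and $\mathrm{wt}$ for Hamming weight.

**Proposition 2.** *For every integer $J\ge2$ there is a constant $C$ with the following property. For every $m\ge1$ there are integers $m\le s\le d\le Cm$, a linear code $\mathcal C\subseteq\mathbf F_2^d$, words $v_\sigma\in\mathcal C$ indexed by $\sigma\in[J]^m$, and linear maps $\pi_1,\dots,\pi_m:\mathcal C\to\mathbf F_2^J$, such that $\mathrm{wt}(v_\sigma)=s$, $\pi_i(v_\sigma)=e_{\sigma_i}$, and*

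$$\mathrm{wt}(\chi)\ge(1-1/J)\,s\cdot\mathrm{wt}(\pi_i(\chi))\qquad\text{for all }\chi\in\mathcal C,\ i\in[m].\tag{9}$$

The proof is in Appendix A. Now fix $0<\delta,\varepsilon<1$, and set

$$J=\lceil10/\delta\rceil,\qquad\gamma=1/J,\qquad m=\lfloor k/(2C)\rfloor,\qquad\alpha=(1-\gamma)\varepsilon\sqrt s,$$

with the code supplied by Proposition 2. We assume that $\varepsilon^2k\ge k_0$, where $k_0$ depends only on $\delta$ and is large enough to ensure

$$m\ge k/(4C),\qquad d+J\le k-1,\qquad\alpha\ge40J.$$

We regard a codeword as a 0-1 vector in the first $d$ coordinates of $\mathbf R^k$, and a value of $\pi_i$ as a 0-1 vector in the next $J$ coordinates. Addition in the code is written $\oplus$.

For $0\le\tau\le k-2$, let $R_\tau$ shift the first $k-1$ coordinates cyclically by $\tau$. For $i\in[m]$, put $o_{\tau,i}=k(\tau m+i-1)e_k$. For an integer vector $z$, let $[z]$ denote its first $d$ coordinates modulo 2.

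**Proposition 3.** *There is a $\phi=\mathrm{id}+h\in\Phi(k,\varepsilon)$ such that*

$$h(R_\tau z+o_{\tau,i})=\alpha R_\tau\pi_i([z])\tag{10}$$

*for all $\tau,i$ and all $z\in\mathbf Z^{k-1}\times\{0\}$ with $[z]\in\mathcal C$. Moreover, $\phi(0)=0$ and $\phi^{-1}$ is $4J$-Lipschitz.*

**Proof:** Take two of the points in (10). If they have the same $(\tau,i)$, then by (9) the squared distance between their values is

$$\alpha^2\,\mathrm{wt}(\pi_i([z]\oplus[z']))\le(1-\gamma)\varepsilon^2\,\mathrm{wt}([z]\oplus[z'])\le(1-\gamma)\varepsilon^2\|z-z'\|^2.$$

Otherwise the points are at least $k$ apart, while the squared distance between their values is at most $2J\alpha^2\le(1-\gamma)\varepsilon^2k^2$. So (10) defines a $(1-\gamma/2)\varepsilon$-Lipschitz map on these points.

The points are at least 1 apart. Extend the map to be constant on the ball of radius $\gamma/8$ about each of them. Its Lipschitz constant is then at most $\varepsilon(1-\gamma/2)/(1-\gamma/4)\le(1-\gamma/4)\varepsilon$.

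By the theorem of Kirszbraun (1934), a Lipschitz map from a subset of $\mathbf R^k$ to $\mathbf R^k$ extends to the whole space with the same constant. Convolve such an extension with a smooth probability density supported in the ball of radius $\gamma/8$. The result $h$ is smooth, obeys the same Lipschitz bound, and satisfies (10).

Since $h$ is a contraction with constant at most $1-\gamma/4$, the map $\phi$ is a bijection with a $(4/\gamma)$-Lipschitz inverse. Taking $z=0$, $\tau=0$ and $i=1$ in (10) gives $\phi(0)=0$. □

## 4. Relative loss bounds

We now show that neither bound of Example 1 is available for this transfer function. An algorithm may be any rule for predicting from the current input and the earlier examples. It may know $\phi$, $L$, $n$, $\ell$ and the parameters of the desired bound. The hard sequences are drawn independently of its predictions, so the results also hold for the expected loss of a randomized algorithm.

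**Theorem 4.** *For every $0<\delta<1$ there is a $c>0$ such that, whenever $0<\varepsilon<1$ and $\varepsilon^2k\ge1/c$, some $\phi\in\Phi(k,\varepsilon)$ has the following properties for every admissible loss.*

*(a) Let $1<p\le1+(1-\delta)\varepsilon^2$ and $U\ge(k^3/(p-1))^9$. For every algorithm $A$ there are a trial sequence $S$ of length at most $kU^2$ and a matrix $\Omega$ with $\|\Omega\|_F\le U$ such that*

$$\mathrm{Loss}(A,S)\ge p\,\mathrm{Loss}(\Omega,S)+c\,\frac{\varepsilon^2k}{p-1}\,U^2.$$

*(b) Suppose that $q_1,q_2\ge0$ are such that, for all $U,K>0$, some algorithm satisfies (4). Then $q_1\ge\varepsilon\sqrt{ck}$, however large $q_2$ is.*

The next theorem shows how little room remains.

**Theorem 5.** *Let $\phi\in\Phi(k,\varepsilon)$, $L(y,z)=\frac12\|y-z\|^2$, and $p_\varepsilon=1/(1-\varepsilon^2)$.*

*(a) For $p>p_\varepsilon$, the general additive algorithm with the identity parameterization, zero initial weights and learning rate $1-p_\varepsilon/p$ satisfies (1) with $q=p^2/(2(p-p_\varepsilon))$.*

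*(b) For $1<p\le2$, $U>0$ and $\ell\ge2$, some algorithm satisfies (1) on sequences of length at most $\ell$ with*

$$q=O\!\left(\frac{1+\varepsilon^2(k+\log\ell)\log^2\ell}{p-1}\right).$$

To interpret these results, let $p^*(\varepsilon)$ be the infimum of those $p>1$ for which a single finite $q$ works for every $k$ and every $\phi\in\Phi(k,\varepsilon)$. The admissible loss may depend on $\phi$, and the algorithm may depend on $U$ as well. Then

$$1+\varepsilon^2\le p^*(\varepsilon)\le\frac1{1-\varepsilon^2}.$$

If only transfer functions with a potential are allowed, the corresponding infimum is 1. Without a potential, no choice of admissible loss and algorithm improves on the coefficient of the unmodified additive update by more than $O(\varepsilon^4)$ as $\varepsilon\to0$. We do not know the exact value of $p^*(\varepsilon)$.

In the range of Theorem 4(a), the lower bound agrees with Theorem 5(b) up to a factor polylogarithmic in $kU$.

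The requirement that $U$ be large reflects our choice of units. Replacing $\phi(a)$ by $\nu\phi(a/\nu)$ preserves $\Phi(k,\varepsilon)$, and replacing $L(y,z)$ by $L(\nu y,\nu z)/\nu^2$ preserves admissibility. So for any fixed $p$ in the stated range, a rescaled transfer function satisfies the inequality of part (a) for all $U\ge1$, on correspondingly longer sequences.

We turn to the proof of Theorem 4. The hard sequences consist of independent copies of a short experiment. A *block* consists of a point $a\in\mathbf R^k$, a length $m'\le k$, a radius $\rho\ge1$, and a finitely supported random tuple $(u,y_1,\dots,y_{m'})$ of vectors in $\mathbf R^k$. We require that $\|u\|\le\rho$ and that $y_1,\dots,y_{m'}$ be independent of each other. The vector $u$ may depend on all of them. Set

$$\mu_0=\sum_i\mathrm EL(y_i,\mathrm Ey_i),\qquad\mu_1=\sum_i\mathrm EL\bigl(y_i,\phi(a+(i-1)ke_k+u)\bigr).$$

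As in the lower bounds for linear regression of Cesa-Bianchi, Long, and Warmuth (1996), each copy receives its own input direction.

**Lemma 6.** *For any block and any integer $B\ge1$ there are a random trial sequence $S$ of length $Bm'$ and a random matrix $\Omega$ such that*

$$\|\Omega\|_F^2\le4(B\rho^2+\|a\|^2+k^4),\qquad\mathrm E\,\mathrm{Loss}(\Omega,S)=B\mu_1,$$

*and $\mathrm E\,\mathrm{Loss}(A,S)\ge B\mu_0$ for every algorithm $A$.*

**Proof:** Draw $B$ independent copies $(u^b,y_1^b,\dots,y_{m'}^b)$. For $b=1,\dots,B$ and $i=1,\dots,m'$, present the output $y_i^b$ with the input

$$x_{b,i}=\tfrac12\Bigl(e_b+e_{B+1}+\tfrac{i-1}{k}\,e_{B+2}\Bigr)\in\mathbf R^{B+2},$$

which has norm at most 1. Let $\Omega$ have columns $2u^1,\dots,2u^B,\,2a,\,2k^2e_k$. Then $\Omega x_{b,i}=a+(i-1)ke_k+u^b$, which proves the claims about $\Omega$.

Each $y_i^b$ is independent of the earlier copies and of the earlier outputs in its own copy. By (3), the expected loss of $A$ on copy $b$, conditional on all earlier copies, is at least $\mu_0$. □

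The main step is to find a block in which $\mu_0$ substantially exceeds $p\mu_1$.

**Lemma 7.** *Let $\phi$ be as in Proposition 3, let $L$ be admissible, and let $1<p\le1+(1-\delta)\varepsilon^2$. Put $M=k^3/(p-1)$ and $c_0=\min\{\delta/(16C),\,1/(512J^2)\}$. There is a block with $\|a\|\le M^8$, $\rho\le M^2$ and*

$$\mu_0-p\mu_1\ge c_0\,\frac{\varepsilon^2k}{p-1}\,\rho^2.\tag{11}$$

**Proof:** Suppose first that (5) fails at some $z,w$. Take $m'=1$, and let $y_1=z\pm w$ with equal probabilities. Put $a=\phi^{-1}(z)$, $u=\phi^{-1}(y_1)-a$ and $\rho=16JM$. By Proposition 3, $\|u\|\le\rho\le M^2$ and $\|a\|\le4JM^7\le M^8$. Moreover, $\mu_1=0$ and $\mu_0>M^3/2=M\rho^2/(512J^2)$. This gives (11).

From now on assume (5), so that Proposition 1 applies.

*The block.* Choose $\xi$ as in Section 2. Independently and uniformly choose $\tau\in\{0,\dots,k-2\}$, $\chi\in\mathcal C$, $\sigma\in[J]^m$ and $\zeta\in\{-1,1\}^d$. With $\circ$ denoting the coordinatewise product, set

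$$a=\xi+R_\tau\chi+o_{\tau,1},\qquad u=R_\tau(\zeta\circ v_\sigma).$$

Let $r=p\alpha/(p-1)$. For each $i\in[m]$ define the following real vectors, whose dependence on $i$ we suppress:

$$\Delta=R_\tau\bigl(\pi_i(\chi\oplus v_\sigma)-\pi_i(\chi)\bigr),\qquad\bar\Delta=\mathrm E[\Delta\mid\tau,\chi],\qquad\lambda=r(\Delta-\bar\Delta),$$

$$z^0=R_\tau(\chi+\alpha\pi_i(\chi))+o_{\tau,i},\qquad z^1=z^0+u+\alpha\Delta.$$

Finally, put $y_i=\xi+z^0+\lambda$.

Given $(\xi,\tau,\chi)$, the output $y_i$ depends only on $\sigma_i$ and has mean $\xi+z^0$. Each value of $(\xi,\tau,\chi)$ therefore defines a block with $m'=m$, $\rho=\sqrt s$ and $\|a\|\le M^7$. The coordinates of $\xi$ are even, so (10) gives $\phi(a+(i-1)ke_k+u)=\xi+z^1$.

Thus the average of $\mu_0-p\mu_1$ over these blocks is the sum over $i$ of

$$\mathrm E\bigl[\bar L(z^0+\lambda,z^0)-p\bar L(z^0+\lambda,z^1)\bigr]=p(T_2-T_3)-(p-1)T_1.\tag{12}$$

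Here we used (2), and

$$T_1=\mathrm E\bar L(z^0+\lambda,z^0),\qquad T_2=\mathrm E\,(\bar g(z^1)-\bar g(z^0))\cdot\lambda,\qquad T_3=\mathrm E\bar L(z^0,z^1).$$

The points $z^1$, $z^1-2u$ and $z^0+t\lambda$ for $0\le t\le1$ are near, because their $\ell_1$ norms are at most $k^3/2+d+s+(J+1)\alpha+2r\le M$.

*Second moments.* Let

$$Q(w,w')=\sum_{j<k}w_j\,H_j\cdot w',\qquad\beta=\frac1{k-1}\sum_{j<k}H_{jj}\ge1.$$

The vector $u$ has independent random signs. The vector $\Delta$ is a signed unit coordinate vector. The vector $\bar\Delta$ has $J$ entries equal to $\pm1/J$, and their signs are independent and uniform because $\pi_i$ is onto. Also, $\mathrm E\Delta\bar\Delta^{\mathrm T}=\mathrm E\bar\Delta\bar\Delta^{\mathrm T}$.

Consequently $\mathrm Eww'^{\mathrm T}$ is diagonal for all $w,w'\in\{u,\Delta,\lambda\}$. The random shift makes its first $k-1$ diagonal entries equal, and it does the same for the values $\mathrm E|w_j|$. Hence

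$$\mathrm EQ(w,w')=\beta\,\mathrm E\,w\cdot w',\qquad\mathrm E\sum_{j<k}H_{jj}|w_j|=\beta\,\mathrm E\|w\|_1.$$

The quantities we need are $u\cdot\Delta=u\cdot\lambda=0$, $\|u\|^2=s$, $\|\Delta\|=\|\Delta\|_1=1$, and

$$\mathrm E\lambda\cdot\Delta=(1-\gamma)r,\qquad\mathrm E\|\lambda\|^2=(1-\gamma)r^2,\qquad\|\lambda\|_1\le2r.$$

*The terms $T_1$ and $T_2$.* By Proposition 1(ii), for near $z,z'$ and any $w$ with $w_k=0$,

$$\bigl|(\bar g(z')-\bar g(z))\cdot w-Q(w,z'-z)\bigr|\le3\sum_{j<k}H_{jj}|w_j|.\tag{13}$$

Since $T_1=\mathrm E\int_0^1(\bar g(z^0+t\lambda)-\bar g(z^0))\cdot\lambda\,dt$, we obtain

$$T_1\le\beta\bigl(\tfrac12(1-\gamma)r^2+6r\bigr),\qquad T_2\ge\beta\bigl((1-\gamma)r\alpha-6r\bigr).\tag{14}$$

*The term $T_3$.* The substitution $(\chi,\sigma,\zeta)\mapsto(\chi\oplus v_\sigma,\sigma,-\zeta)$ preserves the distribution and negates both $u$ and $\Delta$. It sends $(z^0,z^1)$ to $(z^1+w,z^0+w)$, where

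$$w=R_\tau\bigl((\chi\oplus v_\sigma)-\chi-\zeta\circ v_\sigma\bigr)\in\Gamma.$$

Proposition 1(iii) therefore gives $T_3\le\mathrm E\bar L(z^1,z^0)+M^{-2}$. Adding $T_3$ to both sides yields

$$2T_3\le\mathrm E\,(\bar g(z^1)-\bar g(z^0))\cdot(u+\alpha\Delta)+M^{-2}.$$

By (13), the part involving $\alpha\Delta$ is at most $\beta(\alpha^2+3\alpha)$.

For the part involving $u$, negate $\zeta$ alone. This fixes $z^0$ and sends $(z^1,u)$ to $(z^1-2u,-u)$. Since $2u\in\Gamma$, Proposition 1(i) gives

$$\mathrm E\,(\bar g(z^1)-\bar g(z^0))\cdot u=\tfrac12\mathrm E\,(\bar g(z^1)-\bar g(z^1-2u))\cdot u\le\mathrm EQ(u,u)+M^{-1}=\beta s+M^{-1}.$$

As $\beta\alpha\ge1$, we conclude that

$$T_3\le\tfrac12\beta(s+\alpha^2+4\alpha).\tag{15}$$

*Conclusion.* Substitute (14) and (15) into (12). Since $p\le2$, the lower-order terms amount to $\beta(6pr+2p\alpha+6(p-1)r)\le20\beta r$. With $r=p\alpha/(p-1)$, expression (12) is thus at least

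$$\frac{\beta p}{2(p-1)}\Bigl[(1-\gamma p)\alpha^2-40\alpha-(p-1)s\Bigr].$$

Because $40\le\gamma\alpha$ and $\gamma\le\delta/10$, the bracket is at least

$$(1-3\gamma)(1-\gamma)^2\varepsilon^2s-(1-\delta)\varepsilon^2s\ge(\delta-5\gamma)\varepsilon^2s\ge\delta\varepsilon^2s/2.$$

Summing over $i$ shows that some value of $(\xi,\tau,\chi)$ gives $\mu_0-p\mu_1\ge\delta\varepsilon^2ms/(4(p-1))$. Since $m\ge k/(4C)$ and $s=\rho^2$, this proves (11). □

**Proof of Theorem 4.** Let $c=\min\{c_0/16,\,1/k_0\}$. Take $\phi$ from Proposition 3 and the block from Lemma 7.

For (a), we have $U\ge M^9$, so $4(\|a\|^2+k^4)\le U^2/2$. Apply Lemma 6 with $B=\lfloor U^2/(8\rho^2)\rfloor\ge U^2/(16\rho^2)$. Then $\|\Omega\|_F\le U$, the length is at most $kU^2$, and

$$\mathrm E\bigl[\mathrm{Loss}(A,S)-p\,\mathrm{Loss}(\Omega,S)\bigr]\ge B(\mu_0-p\mu_1)\ge\frac{c_0\varepsilon^2kU^2}{16(p-1)}.$$

Some outcome attains at least this expectation.

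For (b), fix any $p$ allowed in Lemma 7, and let $X$ be the largest possible loss of $\Omega$ on one copy of the block. Put $U^2=8B\rho^2$ and $K=2B\mu_1+X+1$. For large $B$, the matrix of Lemma 6 has $\|\Omega\|_F\le U$.

Present a copy only if the loss of $\Omega$ on the earlier copies is at most $2B\mu_1$. Once this condition fails, fill the remaining trials with the example $(0,\phi(0))$. Then $\mathrm{Loss}(\Omega,S)\le K$ always holds. By Markov's inequality, all $B$ copies are presented with probability at least $1/2$.

Whether a copy is presented depends only on earlier copies. Hence the expected value of $\mathrm{Loss}(A,S)-\mathrm{Loss}(\Omega,S)$ is at least $(\mu_0-\mu_1)B/2$. Compare this with (4), divide by $B/2$, and let $B\to\infty$:

$$\mu_0-\mu_1\le8q_1\rho\sqrt{\mu_1}+16q_2\rho^2\le(p-1)\mu_1+\frac{16q_1^2\rho^2}{p-1}+16q_2\rho^2.$$

By (11), it follows that $c_0\varepsilon^2k\le16q_1^2+16(p-1)q_2$. The function $\phi$ does not depend on $p$, so we may let $p\to1$. □

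It remains to prove the upper bounds. The second of them combines the chaining method of Gaillard and Gerchinovitz (2015) with experts specified by their update times, as in Ben-David, Pál, and Shalev-Shwartz (2009). That algorithm is not efficient.

**Proof of Theorem 5.** Write $h=\phi-\mathrm{id}$, $r_t=\hat y_t-y_t$ and $\Lambda=\mathrm{Loss}(A,S)=\frac12\sum_t\|r_t\|^2$. Both algorithms maintain $W_1=0$ and $W_{t+1}=W_t-\eta r_tx_t^{\mathrm T}$. Expanding $\|W_{t+1}-\Omega\|_F^2$ and summing over $t$ gives

$$\sum_tr_t\cdot(W_t-\Omega)x_t\le\frac{U^2}{2\eta}+\eta\Lambda.\tag{16}$$

(a) Here $\hat y_t=\phi(W_tx_t)$. Let $w_t=(W_t-\Omega)x_t$ and $r_t^*=\phi(\Omega x_t)-y_t$. The Lipschitz bound on $h$ and the Cauchy–Schwarz inequality give

$$\|r_t-w_t\|^2\le(\|r_t^*\|+\varepsilon\|w_t\|)^2\le p_\varepsilon\|r_t^*\|^2+\|w_t\|^2.$$

Thus $\frac12\|r_t\|^2-\frac12p_\varepsilon\|r_t^*\|^2\le r_t\cdot w_t$. By (16), $(1-\eta)\Lambda\le p_\varepsilon\mathrm{Loss}(\Omega,S)+U^2/(2\eta)$. Substituting $\eta=1-p_\varepsilon/p$ proves the claim.

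(b) Let $Y=\lceil\log_4\ell\rceil$, $D=2k+\ln\ell$, $\nu=1-1/p$ and $\rho_j=2^{-j}U$. Let $\mathcal N$ be a maximal 1-separated subset of the unit sphere of $\mathbf R^k$. Then $|\mathcal N|\le3^k$, and every unit vector has inner product at least $1/2$ with some member of $\mathcal N$.

An expert of level $j\in[Y]$ is a list of at most $4^{j+1}$ pairs $(t,w)\in[\ell]\times\mathcal N$. The expert starts with the matrix $V=0$. On seeing $x_t$, it adds $\frac12\rho_jwx_t^{\mathrm T}$ to $V$ for each listed pair $(t,w)$, and outputs $Vx_t$. There are at most $\exp(4^{j+1}D)$ such experts. Level 0 has a single expert, which outputs zero.

At every level $j$, some expert stays within $\rho_j$ of $\Omega x_t$ at all trials. This is clear for $j=0$. For $j\ge1$, whenever $\|(\Omega-V)x_t\|>\rho_j$, a suitable $w$ decreases $\|\Omega-V\|_F^2$ by at least $\rho_j^2/4$. This can happen at most $4^{j+1}$ times.

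A *link* of level $j$ is a pair of experts from levels $j$ and $j-1$. If they output $a$ and $a'$, the link outputs $h(a)-h(a')$ when this vector has norm at most $3\varepsilon\rho_j$, and zero otherwise. There are at most $\exp(5\cdot4^jD)$ links of level $j$.

At each level, run exponential weights on the links with rate $\eta_j=\nu/(18Y\varepsilon^2\rho_j^2)$, charging each link the inner product of its output with $r_t$. Let $b_{t,j}$ be the weighted mean output. Use $\eta=\nu/4$ for $W_t$, and predict

$$\hat y_t=W_tx_t+h(0)+\sum_{j=1}^Yb_{t,j}.$$

For $P$ alternatives whose losses at trial $t$ lie in $[-G_t,G_t]$, exponential weights with rate $\eta_j$ has regret at most $(\ln P)/\eta_j+\frac12\eta_j\sum_tG_t^2$ (see Cesa-Bianchi & Lugosi, 2006, Chapter 2). So the regret at each level is at most $90DY\varepsilon^2U^2/\nu+\nu\Lambda/(2Y)$.

The links between the experts that track $\Omega$ are never truncated. Their outputs sum to a vector within $\varepsilon\rho_Y$ of $h(\Omega x_t)-h(0)$. Since $\ell\rho_Y^2\le U^2$, this remainder contributes at most $\sum_t\varepsilon\rho_Y\|r_t\|\le\nu\Lambda/4+2U^2/\nu$.

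Adding these bounds to (16) and using the convexity of the square loss in $\hat y_t$, we get

$$\Lambda-\mathrm{Loss}(\Omega,S)\le\sum_tr_t\cdot(\hat y_t-\phi(\Omega x_t))\le\nu\Lambda+(4+90DY^2\varepsilon^2)\,U^2/\nu.$$

This is (1) with $q=p^2(4+90DY^2\varepsilon^2)/(p-1)$. □

## Appendix A: Existence of the code

We prove Proposition 2 by encoding the symbols of an algebraic geometry code as unit vectors. The number of symbols that survive in a sum modulo 2 is controlled by a determinant of power sums, a device familiar from Peterson's (1960) decoding algorithm.

We use two published facts.

1. For every prime power $\kappa$ and every integer $\nu\ge1$, there is a function field over $\mathbf F_{\kappa^2}$ with genus at most $\kappa^\nu$ and at least $(\kappa-1)\kappa^\nu$ rational places (Garcia & Stichtenoth, 1996).
2. In a function field of genus $g_0$, the Riemann–Roch space of a divisor $E$ with $\deg E\ge2g_0-1$ has dimension $\deg E+1-g_0$. Also, a nonzero function has equally many zeros and poles, counted with multiplicity and degree (Stichtenoth, 2009, Chapter 1).

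Let $\kappa$ be the least power of 2 with $\kappa-2\ge3J^3$. Let $G=\kappa^\nu$, where $\nu\ge1$ is least such that $G\ge m$. Then $G\le\kappa m$. Put $s=(\kappa-2)G$, and choose distinct rational places $P_0,P_1,\dots,P_s$ of the function field given by the first fact.

Let $\mathcal L(j)$ be the space of functions with no pole outside $P_0$ and pole order at most $j$ at $P_0$. Apply the second fact to $3GP_0$ and to $3GP_0-P_1-\dots-P_m$. The dimensions differ by $m$, so evaluation at $P_1,\dots,P_m$ maps $\mathcal L(3G)$ onto $\mathbf F_{\kappa^2}^m$.

Fix distinct field elements $b_1,\dots,b_J$. For each $\sigma\in[J]^m$, choose $f_\sigma\in\mathcal L(3G)$ with $f_\sigma(P_i)=b_{\sigma_i}$ for all $i\in[m]$.

Index the coordinates by $[s]\times\mathbf F_{\kappa^2}$, so that $d=s\kappa^2\le\kappa^4m$. We take $C=\kappa^4$. Let $v_\sigma$ be the indicator vector of $\{(t,f_\sigma(P_t)):t\in[s]\}$, and let $\mathcal C$ be the span of these vectors over $\mathbf F_2$. Let $\pi_i$ read the coordinates $(i,b_1),\dots,(i,b_J)$. Then $\mathrm{wt}(v_\sigma)=s$ and $\pi_i(v_\sigma)=e_{\sigma_i}$.

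To prove (9), write $\chi=\bigoplus_{\sigma\in\Sigma}v_\sigma$. Let $Z_t$ be the set of field elements $b$ for which coordinate $(t,b)$ of $\chi$ equals 1. For $i\in[m]$ we have $Z_i\subseteq\{b_1,\dots,b_J\}$, so

$$w:=\mathrm{wt}(\pi_i(\chi))=|Z_i|\le J.$$

We may assume $w\ge1$. Consider the function

$$f=\det\Bigl(\sum_{\sigma\in\Sigma}f_\sigma^{\,j+j'}\Bigr)_{0\le j,j'<w}\in\mathcal L\bigl(3Gw(w-1)\bigr).$$

The characteristic is 2, so equal values cancel in pairs. The $(j,j')$ entry of the matrix at $P_t$ is therefore $\sum_{b\in Z_t}b^{j+j'}$, where $0^0=1$. Thus the matrix at $P_t$ equals $V_tV_t^{\mathrm T}$, where $V_t=(b^j)_{j<w,\,b\in Z_t}$ is a Vandermonde matrix.

At $t=i$, the matrix $V_t$ is square and invertible, so $f\ne0$. Whenever $|Z_t|<w$, it has rank less than $w$, so $f(P_t)=0$. As $f$ has at most $3GJ^2$ zeros,

$$\mathrm{wt}(\chi)=\sum_{t=1}^s|Z_t|\ge w\,(s-3GJ^2)\ge(1-1/J)\,sw.\qquad\square$$
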